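\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newcommand{\eps}{\varepsilon}
\newcommand{\smin}{\sigma_{\min}}

\title{A Short Stability Proof for Iterated Gauss-Seidel GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterated Gauss-Seidel GMRES algorithm (IGS-GMRES) of Thomas, Carson,
Rozlo\v{z}n\'{\i}k, Carr and \'{S}wirydowicz (2022) orthogonalizes each Krylov
vector by Gauss-Seidel sweeps on the normal equations of the Gram-Schmidt
projector. Its authors showed that two sweeps give orthogonality to working
precision, and inferred backward stability from the theorem of Drko\v{s}ov\'{a}
et al.~(1995). We give a short proof of both results that uses only textbook
rounding error bounds. It rests on one inequality for two computed sweeps,
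valid whether or not the basis is orthogonal. The inequality shows that
orthogonality persists until a subdiagonal entry of the Hessenberg matrix is
negligible. At that step the last row of the least squares problem is
negligible, and the normal equations give a small backward error directly.
The ${\cal O}(\eps)\kappa$ bound for one sweep comes from the same estimates,
without induction.
\end{abstract}

\section{Introduction}

Let $A$ be a real nonsingular $n\times n$ matrix, let $x_0$ be an initial guess
for the system $Ax=b$, and put $r_0=b-Ax_0$ and $\rho=\|r_0\|$. In $k$ steps,
GMRES \cite{SS} computes the $QR$ factorization
\[
B_k=[\,r_0,\ AV_k\,]=V_{k+1}[\,\rho e_1,\ H_{k+1,k}\,]
\]
and returns $x_k=x_0+V_ky$, where $y$ minimizes $\|\rho e_1-H_{k+1,k}y\|$.
An implementation is called backward stable if, for numerically nonsingular $A$,
the norm-wise backward error
\[
\beta(\bar x_k)=\frac{\|b-A\bar x_k\|}{\|b\|+\|A\|\,\|\bar x_k\|}
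\]
of a computed iterate is ${\cal O}(\eps)$ for some $k\le n$. Here $\eps$ is the
unit roundoff.

Ruhe \cite{Ruhe} identified a pass of modified Gram-Schmidt (MGS) with a
Gauss-Seidel sweep, and \'{S}wirydowicz et al.~\cite{Swi} arranged this sweep
so that it needs one global reduction. Thomas et al.~\cite{IGS} apply it twice.
Their main result is that the columns of a matrix $A_k$ with
${\cal O}(\eps)\kappa(A_k)<1$ are then orthogonalized to the level
${\cal O}(\eps)$, against ${\cal O}(\eps)\kappa(A_k)$ for one sweep, and that
GMRES with two sweeps is backward stable.

The orthogonality proof in \cite{IGS} follows the analysis of reorthogonalized
classical Gram-Schmidt by Giraud et al.~\cite{Giraud}. It estimates perturbed
triangular inverses, bounds the once-projected vector $u$ from below, and then
compares $\|u\|$ with the norm of the twice-projected vector $w$. For the
classical algorithm, Barlow and Smoktunowicz \cite{BS} replaced the assumption
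on $\kappa(A_k)$ by one on the diagonal of $R$. We use their form of the
hypothesis, and their induction is the closest to ours, but it too passes
through a bound for $\|u\|/\|w\|$. The principle that a second projection
suffices unless the vector is negligible is due to Kahan and Parlett
\cite{Parlett}.

For backward stability, \cite{IGS} refers to the analysis of Drko\v{s}ov\'{a}
et al.~\cite{Drk}. A further argument is indeed required, because $B_k$ becomes
numerically rank deficient as the iteration converges. Paige et al.~\cite{PRS},
the modular framework of Buttari et al.~\cite{BHMV}, and its refinement by Carson
and Ma \cite{CM} all work at the step where a scaled version of $B_k$ becomes ill
conditioned. They then bound the least squares residual through its smallest
singular value and choose the scaling. In \cite{CM} the size of the last diagonal
entry of $R$ enters as an additional parameter.

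\subsection*{Contributions}
We shorten both halves of the argument. In the first half, the rounding error
of the second sweep is measured against its \emph{output}. This gives the
inequality \eqref{eq:key}, which assumes nothing about the basis or the vector,
and no estimate of $\|u\|$ from below or of $\|u\|/\|w\|$ is needed. In the
second half, we work at the first negligible diagonal entry of $R$. The lucky
breakdown argument of exact arithmetic \cite{SS} then applies almost unchanged,
so the scaling, the singular value bound for the residual, and the appeal to
\cite{Drk} all drop out. No higher-order terms in $\eps$ are discarded.

In the following statement, $a_1,\dots,a_m\in\mathbb R^n$ are the vectors given
to Algorithm~2.1 below, $A_k=[a_1,\dots,a_k]$, and $w_j$ is the computed
projection of $a_j$ before normalization.

\begin{theorem}\label{thm}
There are absolute positive constants $c$, $c_0$, $C$ for which the following
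holds. Let $k\le m\le n+1$, put
\[
\delta=c\,nm\,\eps,\qquad \tau=100\,m\,\delta,
\]
and assume $\tau<1$.
\begin{enumerate}
\item[(a)] If two sweeps are used and $\|w_j\|>\tau\|a_j\|$ for all $j\le k$, then
\begin{equation}\label{eq:loo}
\|I-\bar Q_k^T\bar Q_k\|_F\le 6\sqrt m\,\delta .
\end{equation}
In particular, all singular values of $\bar Q_k$ are within $6\sqrt m\,\delta$
of one.
\item[(b)] If $A_k$ has full column rank and $2\sqrt m\,\tau\,\kappa(A_k)<1$,
then two sweeps give \eqref{eq:loo}, and one sweep gives
$\|I-\bar Q_k^T\bar Q_k\|_F\le 4m\delta\,\kappa(A_k)$.
\item[(c)] Let $m=n+1$ and run IGS-GMRES with two sweeps from a nonzero computed
residual. There is a first index $k\le n$ with
$\|w_{k+1}\|\le\tau\|a_{k+1}\|$, and the Krylov basis $\bar V_k$ satisfies
\eqref{eq:loo}. If $\tau\kappa(A)\le c_0$, then
\begin{equation}\label{eq:res}
\|b-A\bar x_k\|\le C\tau\,\bigl(\|b\|+\|A\|\,\|x_0\|+\|A\|\,\|\bar x_k\|\bigr).
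\end{equation}
\end{enumerate}
\end{theorem}

Part (b) is the orthogonality result of \cite{IGS}, and in GMRES it applies to
the computed matrix $B_k$. Part (c) gives $\beta(\bar x_k)={\cal O}(\eps)$ when
$x_0=0$, or more generally when $\|A\|\,\|x_0\|$ is at most a modest multiple of
$\|b\|+\|A\|\,\|\bar x_k\|$. Some restriction on $x_0$ is unavoidable.

Section 2 recalls the algorithm and three properties of an exact sweep.
Section 3 proves (a) and (b), and Section 4 proves (c). Section 5 contains two
small examples that explain the hypotheses.

\medskip
{\it Notation.} We write $\|\cdot\|$ for the 2-norm, $|\cdot|$ for entrywise
absolute values, and $\kappa(X)=\|X\|/\smin(X)$. In the proofs, $O(t)$ is a
scalar, vector or matrix whose norm is at most an \emph{absolute} constant
times $t$. The symbol ${\cal O}(\eps)$ appears only in the discussion and, as in
\cite{IGS}, allows a low degree polynomial in the dimensions.

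\section{Gauss-Seidel Gram-Schmidt Algorithms}

Let $Q$ be any matrix with columns of unit length. Write $Q^TQ=I+L+L^T$ with $L$
strictly lower triangular, and let $M=I+L$. A \emph{sweep} against $Q$ maps a
vector $z$ to the pair $(r_*,z_*)$ defined by
\begin{equation}\label{eq:sweep}
Mr_*=Q^Tz,\qquad z_*=z-Qr_* .
\end{equation}
For every $y$ we have $2y^TMy=\|y\|^2+\|Qy\|^2$. Hence $\|y\|\le2\|My\|$, and
\[
\|z_*\|^2=\|z\|^2-2r_*^TMr_*+\|Qr_*\|^2=\|z\|^2-\|r_*\|^2 .
\]
Also $Q^Tz_*=Mr_*-(M+L^T)r_*$. Thus, however far $Q$ is from orthogonal,
\begin{equation}\label{eq:exact}
\|M^{-1}\|\le2,\qquad \|r_*\|^2+\|z_*\|^2=\|z\|^2,\qquad Q^Tz_*=-L^Tr_* .
\end{equation}
These facts are classical. The first two reflect Sheffield's observation that
MGS is an orthogonal transformation of an augmented matrix; see Bj\"orck and
Paige \cite{BP} and Paige \cite{Paige}. The third is the usual formula for the
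Gauss-Seidel residual.

\medskip
\noindent{\bf Algorithm 2.1} (Gauss-Seidel Gram-Schmidt \cite{IGS}).
Put $w_1=a_1$. For $j=1,\dots,m$, with Steps 1 and 2 empty when $j=1$:
\begin{enumerate}
\item Sweep $a_j$ against $Q_{j-1}=[q_1,\dots,q_{j-1}]$ to obtain $(r,u)$.
\item Sweep $u$ against $Q_{j-1}$ to obtain $(s,w_j)$. In the one-sweep version,
put $s=0$ and $w_j=u$ instead.
\item Set $R_{jj}=\gamma_j=\|w_j\|$, $R_{1:j-1,j}=r+s$, and $q_j=w_j/\gamma_j$.
\item Append the row $w_j^TQ_{j-1}/\gamma_j$ to $L_{j-1}$ to form $L_j$.
\end{enumerate}

The low-synchronization implementation postpones the normalization and Step 4
until the next reduction. Inner products formed with an unnormalized vector are
then divided by $\gamma_j$ afterwards. Our analysis covers either order. We take
the two-sweep version to sweep twice in every column, as does the analysis in
\cite[Section 3]{IGS}. The listings there project the second column only once,
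and Section 5 shows that the second sweep must be included.

\section{Rounding error analysis}

We assume the standard model of floating-point arithmetic, without underflow or
overflow, and use two bounds from Higham \cite[Section 3.1 and Theorem 8.5]{Hig}.
The error in a sum of $l$ products is at most $O(l\eps)$ times the sum of their
absolute values. Substitution in a triangular system of order $l$ gives the
exact solution for a matrix whose entries have relative perturbations
$O(l\eps)$.

From now on $a_j,r,u,s,w_j$ are the \emph{computed} vectors. As in \cite{BP},
we normalize them exactly: $\gamma_j=\|w_j\|$ and $q_j=w_j/\gamma_j$, and
$Q_k,L_k,R_k$ are formed from these quantities without rounding. Their stored
counterparts carry bars. Thus \eqref{eq:exact} applies to $Q_k$, and
$\|Q_k\|\le\|Q_k\|_F\le\sqrt m$.

\subsection*{A computed sweep}

Let $(r,z')$ be the computed result of sweeping $z$ against $Q=Q_{j-1}$.
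The number $\bar\gamma_i$ and the entries of $\bar q_i$ have relative errors
$O(n\eps)$. Each computed entry of $Q^Tz$ therefore has error $O(n\eps\|z\|)$,
whether the divisions precede or follow the summation, and each entry of
$\bar L-L$ is $O(n\eps)$. Forward substitution and the vector update give
\[
(M+E)r=Q^Tz+e',\qquad z'=z-Qr+f,
\]
where $E$ has entries $O(n\eps)$, $e'$ has entries $O(n\eps\|z\|)$, and
$|f|\le O(n\eps)(|z|+|Q||r|)$. Put $e=e'-Er$. For a sufficiently large absolute
constant $c\ge 1$ in the definition of $\delta$, we obtain
\begin{equation}\label{eq:model}
Mr=Q^Tz+e,\qquad z'=z-Qr+f,\qquad
\|e\|+\sqrt m\,\|f\|\le\tfrac{\delta}{6}\bigl(\|z\|+\|r\|\bigr).
\end{equation}
The entries of $\bar Q_k^T\bar Q_k-Q_k^TQ_k$ are $O(n\eps)$, so we may also
choose $c$ such that
\begin{equation}\label{eq:stored}
\|I-\bar Q_k^T\bar Q_k\|_F\le\|I-Q_k^TQ_k\|_F+\delta=\sqrt2\,\|L_k\|_F+\delta .
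\end{equation}
This fixes $\delta$ before any induction begins. Note that $m\delta<0.01$.

Since $r-r_*=M^{-1}e$, the relations \eqref{eq:exact} give
$\|r\|\le\|z\|+\frac\delta3(\|z\|+\|r\|)$. Hence $\|r\|\le2\|z\|$ and
$\|e\|+\sqrt m\,\|f\|\le\frac\delta2\|z\|$. It follows that every computed sweep
satisfies
\begin{align}
\|z-Qr-z'\|&\le\delta\|z\|, \label{eq:s1}\\
\|Q^Tz'+L^Tr\|&\le\delta\|z\|, \label{eq:s2}\\
\|r\|&\le2\|Q^Tz\|+\delta\|z\|, \label{eq:s3}\\
\tfrac12\|z\|\le\|r\|+\|z'\|&\le2\|z\|. \label{eq:s4}
\end{align}
Indeed, the vectors on the left of the first three bounds are $-f$, $Q^Tf-e$ and
$M^{-1}(Q^Tz+e)$. For the fourth, $\|r_*\|+\|z_*\|$ lies between $\|z\|$ and
$\sqrt2\,\|z\|$ by \eqref{eq:exact}, while $z'-z_*=f-Q(r-r_*)$ gives
$\|r-r_*\|+\|z'-z_*\|\le3\sqrt m\,\delta\|z\|\le0.03\|z\|$.

\subsection*{Two sweeps}

Consider the sweeps $a\mapsto(r,u)$ and $u\mapsto(s,w)$, and put
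$\lambda=\|L\|+2\delta$. By \eqref{eq:s4} and \eqref{eq:s2}, the first sweep has
$\|u\|\le2\|a\|$ and $\|Q^Tu\|\le(2\|L\|+\delta)\|a\|$. So \eqref{eq:s3},
applied to the second sweep, gives $\|s\|\le4\lambda\|a\|$. By \eqref{eq:s2} and
the lower bound in \eqref{eq:s4},
\[
\|Q^Tw\|\le\|L\|\,\|s\|+\delta\|u\|\le\|L\|\,\|s\|+2\delta\bigl(\|s\|+\|w\|\bigr),
\]
and therefore
\begin{equation}\label{eq:key}
\boxed{\ \|Q^Tw\|\le4\lambda^2\|a\|+2\delta\|w\|.\ }
\end{equation}

Now suppose that $\|w_j\|>\tau\|a_j\|$ for all $j\le k$. We show by induction
that every row of $L_k$ has norm at most $3\delta$. The first row is zero. If the
claim holds for $L=L_{j-1}$, then $\lambda\le5\sqrt m\,\delta$, so
$4\lambda^2\le\tau\delta$. Row $j$ has norm $\|Q_{j-1}^Tw_j\|/\|w_j\|$, which by
\eqref{eq:key} is at most
\[
\delta\,\frac{\tau\|a_j\|}{\|w_j\|}+2\delta\le3\delta .
\]
Thus $\|L_k\|_F\le3\sqrt m\,\delta$, and \eqref{eq:stored} yields \eqref{eq:loo},
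for $Q_k$ as well as for $\bar Q_k$. This proves Theorem~\ref{thm}(a).

\subsection*{Bounds in terms of the condition number}

With one sweep or two, \eqref{eq:s1} and $\|u\|\le2\|a_j\|$ give
\begin{equation}\label{eq:col}
\|a_j-Q_{j-1}(r+s)-w_j\|\le3\delta\|a_j\| .
\end{equation}
Suppose that $2\sqrt m\,\tau\kappa(A_k)<1$. Then
$\|A_k-Q_kR_k\|\le3\sqrt m\,\delta\|A_k\|\le\frac12\smin(A_k)$, and hence
\begin{equation}\label{eq:R}
\smin(R_k)\ge\frac{\smin(A_k)}{2\sqrt m}>\tau\|A_k\| .
\end{equation}
(No $w_j$ with $j\le k$ can vanish. For the first such $j$, the same estimate
for $A_j$, with any unit vector as $q_j$, would show that the singular matrix
$R_j$ is nonsingular.) The diagonal entries $\|w_j\|$ of $R_k$ are its
eigenvalues, so they are at least $\smin(R_k)>\tau\|a_j\|$. For two sweeps,
part (a) now applies.

For one sweep, column $j$ of $L_k^TR_k$ is the vector
$L_{j-1}^Tr+Q_{j-1}^Tw_j$ followed by zeros. Its norm is at most $\delta\|a_j\|$
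by \eqref{eq:s2}. With \eqref{eq:R}, this gives
\[
\|L_k\|_F\le\|L_k^TR_k\|_F\,\|R_k^{-1}\|
\le\delta\|A_k\|_F\,\|R_k^{-1}\|\le2m\delta\,\kappa(A_k),
\]
which is the bound that Bj\"orck \cite{Bjorck} obtained for MGS by a related
matrix argument. By \eqref{eq:stored}, Theorem~\ref{thm}(b) follows.

\section{Iterated Gauss-Seidel GMRES}

IGS-GMRES \cite[Algorithm 4.1]{IGS} applies the two-sweep algorithm to the
computed residual $a_1$ and the computed products $a_{j+1}$ of $A$ with $w_j$,
divided by $\bar\gamma_j$. We write $v_j$ and $V_k$ for $q_j$ and $Q_k$, and take
$m=n+1$. The stored triangular factor is
$\bar R_{k+1}=[\,\bar\rho e_1,\ \bar H_{k+1,k}\,]$. A product $Ax$ is computed
with error $O(n^{3/2}\eps\|A\|\,\|x\|)$, whence
\begin{equation}\label{eq:inputs}
b-Ax_0=\bar\rho\,v_1+O(\delta\mu),\qquad a_{j+1}=Av_j+O(\delta\|A\|),
\end{equation}
where $\mu=\|b\|+\|A\|\,\|x_0\|$ and $\bar\rho=O(\mu)$.

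The small least squares problem is solved by Givens rotations and back
substitution. We use the standard backward error bound for this computation
\cite[Theorems 8.5 and 19.10; compare Theorem 20.3]{Hig}. There is a number
$\eta=O(k^2\eps)$ such that, for a $(k+1)\times k$ matrix $K$ with
$\smin(K)>\eta\|K\|_F$ and a right-hand side $d$, the computed solution exactly
minimizes
\begin{equation}\label{eq:ls}
\|d+\Delta d-(K+\Delta K)y\|,\qquad
\|\Delta K\|_F\le\eta\|K\|_F,\quad\|\Delta d\|\le\eta\|d\| .
\end{equation}

\subsection*{Backward stability}

If $\|w_j\|>\tau\|a_j\|$ held for all $j\le n+1$, then \eqref{eq:loo} would
produce $n+1$ linearly independent vectors in $\mathbb R^n$. The inequality does
hold for $j=1$. So there is a first $k$, with $1\le k\le n$, such that
\begin{equation}\label{eq:stop}
\|w_{k+1}\|\le\tau\|a_{k+1}\|=O(\tau\|A\|).
\end{equation}
By part (a), both $\bar V_k$ and $V_k$ satisfy \eqref{eq:loo}, and their singular
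values lie in $[0.9,1.1]$. The vector $v_{k+1}$ is never used.

Let $H$ be the leading $k\times k$ block of $\bar H_{k+1,k}$. By \eqref{eq:s4},
the columns of $\bar H_{k+1,k}$ are $O(\|A\|)$, and they differ from the
corresponding columns of $R_{k+1}$ by $O(n\eps\|A\|)$. Collecting the column
relations \eqref{eq:col}, and using \eqref{eq:inputs}, \eqref{eq:stop} and
$\sqrt k\,\delta\le\tau$, we get
\begin{equation}\label{eq:arnoldi}
AV_k=V_kH+O(\tau\|A\|),\qquad\text{hence}\qquad
\smin(H)\ge0.8\,\smin(A)-O(\tau\|A\|).
\end{equation}

Now let $\tau\kappa(A)\le c_0$, with $c_0$ a sufficiently small absolute constant.
Since $\smin(\bar H_{k+1,k})\ge\smin(H)$ and
$\eta\|\bar H_{k+1,k}\|_F=O(\tau\|A\|)$, the bound \eqref{eq:ls} applies. The last
row of $\bar H_{k+1,k}$ is $O(\tau\|A\|)$ by \eqref{eq:stop}. The computed vector
$y$ is therefore the exact minimizer of
\[
\left\|\begin{bmatrix}g\\ \phi\end{bmatrix}
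-\begin{bmatrix}G\\ h^T\end{bmatrix}y\right\|,
\qquad
\begin{aligned}
G&=H+O(\tau\|A\|), & h&=O(\tau\|A\|),\\
g&=\bar\rho e_1+O(\tau\mu), & \phi&=O(\tau\mu).
\end{aligned}
\]
By \eqref{eq:arnoldi} and the choice of $c_0$, we have $\smin(G)>\|h\|$.
The normal equations read
\[
G^T(g-Gy)=-h\,(\phi-h^Ty),
\]
so $\|g-Gy\|\le|\phi-h^Ty|\le|\phi|+\|h\|\,\|y\|$. Consequently,
\begin{equation}\label{eq:small}
\bar\rho e_1-Hy=O\bigl(\tau(\mu+\|A\|\,\|y\|)\bigr).
\end{equation}

The final update has the same form as the update in \eqref{eq:model}, so
\[
\bar x_k=x_0+V_ky+O\bigl(\delta(\|x_0\|+\|y\|)\bigr).
\]
As $\smin(V_k)\ge0.9$, this implies $\|y\|=O(\|x_0\|+\|\bar x_k\|)$. Substituting
\eqref{eq:inputs}, \eqref{eq:arnoldi} and \eqref{eq:small}, we conclude that
\[
b-A\bar x_k=V_k(\bar\rho e_1-Hy)+O\bigl(\tau(\mu+\|A\|\,\|y\|)\bigr)
=O\bigl(\tau(\mu+\|A\|\,\|\bar x_k\|)\bigr).
\]
This is \eqref{eq:res}, and the proof of Theorem~\ref{thm} is complete. \qed

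\section{Numerical Examples}

Both examples can be checked by hand in binary arithmetic with rounding to
nearest.

\subsection*{The second column}
Let $t$ be a power of two with $\eps/4\le t^2<\eps$, and take $a_1=(1,t)^T$ and
$a_2=(1,0)^T$. Then $\kappa(A_2)\approx2/t$, so $\eps\kappa(A_2)$ is of order
$\sqrt\eps$. Because $1+t^2$ rounds to $1$, we have $\bar q_1=a_1$. A single
projection gives $w_2=(0,-t)^T$, and hence
$|\bar q_1^T\bar q_2|=t\ge\frac12\sqrt\eps$. An ${\cal O}(\eps)$ bound therefore
requires the second sweep in the step that starts the pipeline as well.

\subsection*{The initial guess}
Take $n=1$, $A=b=1$ and $x_0=2^{60}$ in IEEE double precision. The computed
residual is $-2^{60}$, so $\bar x_1=0$ and $\beta(\bar x_1)=1$. Here $b$ is lost
before any orthogonalization takes place, and the term $\|A\|\,\|x_0\|$ cannot
be omitted from \eqref{eq:res}.

\section{Conclusions}

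The stability of IGS-GMRES reduces to the inequality \eqref{eq:key}, in which
the inherited loss of orthogonality appears squared. At each step, either the new
vector is orthogonal to working precision, or it is so small that the current
iterate already has a small backward error. The second case must occur within
$n$ steps. The condition number of $B_k$ plays no part in this argument and is
needed only to restate the result in the form given in \cite{IGS}.

We have not treated the one-reduce hybrid algorithm, whose analysis is left open
in \cite{IGS}. Nor have we treated the continued decrease of the Arnoldi residual
after convergence, which is observed there experimentally.

\end{document}
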